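# HOW OFTEN A FAIR DIVISION EXISTS WITH A FEW DIVISIBLE AND MANY INDIVISIBLE ITEMS

Claude

*Autonomous unpublished manuscript*

A division is fair in the sense of Brams and Taylor if it is proportional, equitable and efficient. If some items are indivisible, there may be no such division, and this work finds how often that happens. The participants and at least one divisible item are fixed, and each divisible item has positive values with a unique maximum. The values of $M$ indivisible items are independent, with a common density of bounded variation and an exponential moment. It is proved that, as $M\to\infty$, the probability that a fair division exists tends to a ratio of volumes in an explicit polytope. The limit is positive and does not depend on the density. It equals 1 exactly when every participant is the highest valuer of some divisible item. As a consequence, for two participants who each distribute $H$ points over one divisible and $M$ indivisible items, the share of problems having a fair division tends to $\ln 2$ when first $H$ and then $M$ tend to infinity.

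## 1. Introduction

For two participants and divisible items, the adjusted-winner (AW) procedure of Brams and Taylor [1] always finds a fair division. Rubchinsky [2] considered problems of signature $S=\langle L,M,H\rangle$, which have $L$ divisible and $M$ indivisible items and in which each participant's values sum to $H$. Let $U(S)$ be the set of all such problems. Let $F(S)$, $Q(S)$, $P(S)$ be the sets of those having a fair, an equitable and a proportional division. He proved that

$$F(S)\subseteq Q(S)\subseteq P(S)\subseteq U(S) \tag{1}$$

and showed by examples that each inclusion can be strict. Such examples leave open whether the failures are rare or common.

### 1.1. Example

**Example 1. Inheritance.** Two heirs share a divisible plot of land and three indivisible items. Table 1 gives two variants of the values of B.

Table 1

| Item | A | B (variant I) | B (variant II) |
|---|---|---|---|
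| Land | 30 | 20 | 20 |
| Boat | 26 | 27 | 22 |
| Painting | 25 | 30 | 35 |
| Car | 19 | 23 | 23 |
| Total | 100 | 100 | 100 |

In variant I the AW procedure requires splitting the boat, yet a fair division exists. Give A the boat and 94% of the land. Both receive 54.2, and no other division gives that much to both.

In variant II the only equitable divisions have common gains 49 and 51. Giving A the boat and all the land yields $(56,58)$, so no fair division exists.

### 1.2. Earlier work

Later work on mixed items has largely concerned relaxations of envy-freeness [4] or the number of items that must be shared [5]. For random indivisible items, envy-free and efficient divisions are known to exist with high probability when the items are numerous [6, 8]; see also [7].

Exact equitability behaves differently. With continuous values and no divisible items it has probability zero. In the experiments of [9], an equitable and efficient division existed in 1% of the real problems and in none of the synthetic ones. For three participants, equitability, efficiency and envy-freeness can be incompatible even when everything is divisible [3]. I know of no earlier result on the probability of a fair division in the mixed model.

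Several ideas used below are borrowed. Weights on participants are used for random problems in [8]. Repairing a fractional optimum by moving nearly tied items, at a cost of order $\ln^2M/M$, goes back to Lueker [10] and Dyer and Frieze [11]; see also [12]. Poisson limits for nearly optimal solutions were obtained by factorial moments for number partitioning in [13].

### 1.3. Informal statement of problem

If the values of all items are independent with a common density, the item split by the AW procedure is divisible with probability $L/(L+M)$. One might therefore expect fair divisions to disappear as $M$ grows. On the other hand, there are exponentially many divisions to choose from, so one might expect them to become certain. In general both expectations are wrong. The article solves the following problems:

- find which inclusions in (1) remain strict on a positive share of large problems;
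- find the limiting probability of a fair division for any fixed number of participants;
- describe the sets of divisible items for which this limit is 1.

Bounds of the kind proved in [10–12] cannot decide these questions, because efficiency is destroyed by an arbitrarily small improvement. One has to find the distribution of the exact optimum.

## 2. Basic notions, definitions, and statements

There are $n\ge2$ participants, $L\ge1$ divisible items and $M$ indivisible items. Participant $i$ values divisible item $\nu$ at $v_{i\nu}$ and indivisible item $j$ at $X_{ij}$. The following is assumed throughout.

**(A1)** The numbers $n$, $L$ and $v_{i\nu}>0$ are fixed. For every $\nu$ the maximum of $v_{i\nu}$ is attained by a single participant $o(\nu)$, the *leader* of the item.

**(A2)** The $X_{ij}$ are positive and independent, with a common density $f$ of bounded variation on $\mathbb R$, and $\mathbf E\,e^{cX_{ij}}<\infty$ for some $c>0$. Their distribution function is denoted by $\Phi$.

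A *division* $\langle x,\sigma\rangle$ consists of shares $x_{i\nu}$ of the divisible items and a distribution $\sigma$ of the indivisible ones. Everything is given out. Let $V_i$ be the value that participant $i$ receives and $T_i$ his value of all the items. His *gain* is $G_i=V_i/T_i$. A division is

- *proportional* if all $G_i\ge1/n$;
- *equitable* if all $G_i$ are equal;
- *efficient* if no division gives more to one participant and at least as much to the others;
- *fair* if it has these three properties.

A division is *envy-free* if nobody prefers another's portion. This implies proportionality.

Below, "whp" means with probability tending to 1 as $M\to\infty$. The letters $c,C$ denote positive constants independent of $M$.

### 2.1. Transfer polytope

Let $e_1,\dots,e_n$ be the unit vectors. For $o=o(\nu)$ and $i\ne o$ put

$$q_{i\nu}=\frac{v_{o\nu}e_o-v_{i\nu}e_i}{v_{o\nu}-v_{i\nu}} .$$

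This is the vector of losses, per unit of total loss, when the leader passes part of item $\nu$ to $i$. The *transfer polytope* $K(v)$ is the convex hull of all $e_i$ and $q_{i\nu}$, which are called its *generators*. It has full dimension in the hyperplane $\sum y_i=1$. A facet is *clean* if it contains none of $e_1,\dots,e_n$.

An interior point $\theta$ cuts $K(v)$ into pyramids with apex $\theta$ over the facets. Put

$$p(v,\theta)=\frac{\text{total volume of the pyramids over clean facets}}{\text{volume of }K(v)},\qquad p(v)=p(v,\theta^0),$$

where $\theta^0=(1/n,\dots,1/n)$. (The relative volumes of the pyramids are the Wachspress coordinates of the polar polytope [14].)

**Statement 1.**

(a) Always $p(v)>0$. Moreover, $p(v)=1$ if and only if every participant is a leader.

(b) If participant 1 leads all the divisible items and $\rho_i=\max_\nu v_{i\nu}/v_{1\nu}$, then

$$p(v)=\rho_2\cdots\rho_n\cdot\frac1n\Big(1+\frac1{\rho_2}+\dots+\frac1{\rho_n}\Big). \tag{2}$$

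(c) Let the ray from $\theta^0$ in direction $y$ meet the relative interior of a facet. For $(v',\theta',y')$ near $(v,\theta^0,y)$, a facet of $K(v')$ met by the ray from $\theta'$ in direction $y'$ is clean if and only if the original facet is clean. Also $p(v',\theta')\to p(v)$ as $(v',\theta')\to(v,\theta^0)$.

**Proof.** A facet is given by $\mu\cdot y=0$, where $\mu$ spans an extreme ray of the cone

$$\mu\ge0,\qquad \mu_{o(\nu)}v_{o(\nu)\nu}\ge\mu_iv_{i\nu}\quad\text{for all }i,\nu. \tag{3}$$

It is clean exactly when all $\mu_i>0$. Let $\rho=\min v_{i\nu}/v_{o(\nu)\nu}$. By (3), every leader has $\mu_o\ge\rho\max_i\mu_i$.

(a) If all participants are leaders, all facets are therefore clean. If $i$ is not a leader, then $e_i$ maximizes $y_i$ on $K(v)$, so some facet is not clean.

To find a clean facet, normalize (3) by $\sum\mu_i=1$ and take a vertex maximizing the sum of the non-leaders' coordinates. A zero coordinate could be raised slightly without violating (3). After renormalization this would increase the sum. Hence the vertex has no zero coordinates.

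(b) In the coordinates $y_2,\dots,y_n$ the polytope has vertices $e_i$ and $-b_ie_i$, where $b_i=\rho_i/(1-\rho_i)$. Its volume is $\prod(1+b_i)/(n-1)!$. The only clean facet is spanned by the points $-b_ie_i$. Its pyramid has volume $\big(1+\sum 1/(nb_i)\big)\prod b_i/(n-1)!$. The ratio is (2).

(c) Normalize by $\max\mu_i=1$, and suppose $0<\mu_i<\rho$. Then $i$ is not a leader, and the facet contains neither $e_i$ nor any $q_{i\nu}$. All other generators have $y_i=0$, so $\mu=e_i$, a contradiction. Thus every coordinate of a normal is 0 or at least $\rho$.

The normals of the facets met by the perturbed rays tend to $\mu$, because the supporting hyperplane at a relative interior point of a facet is unique. Hence they eventually have the same zero coordinates as $\mu$. This applies to almost every direction, and dominated convergence gives the last assertion. ∎

### 2.2. Main statements

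**Statement 2 (main theorem).** Assume (A1) and (A2), and let $M\to\infty$.

(a) Whp there is an equitable and envy-free division whose common gain is within $C\ln^2M/M^2$ of the best common gain attainable if all the items were divisible.

(b) Whp every equitable and efficient division is envy-free, and hence fair.

(c) The probability that a fair division exists tends to $p(v)$.

The proof occupies sections 3–6. The limit depends neither on $f$ nor on the sizes of the divisible items. Only the ratios between the values of each divisible item matter.

**Statement 3.** Consider two participants with positive integer values, and let $S=\langle L,M,H\rangle$ with $L\ge1$ fixed. Then

$$\lim_{M\to\infty}\lim_{H\to\infty}\frac{|Q(S)|}{|U(S)|}=1,\qquad 
\lim_{M\to\infty}\lim_{H\to\infty}\frac{|F(S)|}{|U(S)|}=1-2^{1-L}\int_0^1\frac{(1-x)^L}{(1+x)^2}\,dx .$$

For $L=1$ the second limit is $\ln2$.

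**Proof.** Real problems with unit totals form a product of two simplices. Those having a fair (or an equitable) division form a semialgebraic set, whose boundary has measure zero. So the inner limits are relative volumes. A uniform point of a simplex is a normalized vector of independent exponential variables. We may therefore apply Statement 2 conditionally on $v$ and average over exponential $v$.

The first limit follows at once. For the second, the numbers $x_\nu=|v_{1\nu}-v_{2\nu}|/(v_{1\nu}+v_{2\nu})$ are independent, uniform on $[0,1]$ and independent of the leaders. We have $p(v)=1$ unless all items have the same leader, which happens with probability $2^{1-L}$. In that case (2) gives $1-p(v)=x_*/(1+x_*)$, where $x_*=\min x_\nu$. Since $\mathbf P(x_*>x)=(1-x)^L$, the formula follows. ∎

## 3. Existence condition

Take weights $\lambda_i$ so close to 1 that the weighted values $\lambda v=(\lambda_iv_{i\nu})$ have the same leaders as $v$. The *owner* and the *rival* of an indivisible item $j$ are the participants with the largest and the second largest $\lambda_iX_{ij}$. The difference $r_j$ of these two numbers is its *gap*. Let $\sigma_0$ give every indivisible item to its owner.

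Let $z(\sigma)$ be the vector $(\lambda_iV_i)$ when the indivisible items are distributed by $\sigma$ and the divisible ones go to their leaders. Put

$$Z=\sum z_i(\sigma_0),\qquad r(\sigma)=Z-\sum z_i(\sigma)\ge0,\qquad \Theta=\sum\lambda_iT_i,\qquad \theta_i=\lambda_iT_i/\Theta,$$

$$y(\sigma)=z(\sigma)-(Z-r(\sigma))\,\theta,\qquad y_0=y(\sigma_0).$$

The *imbalance* $y(\sigma)$ lies in $\Pi=\{\sum y_i=0\}$. We identify $\Pi$ with $\mathbb R^{n-1}$ by the first $n-1$ coordinates and write $|\cdot|$ for the maximum norm. Define

$$\|y\|=\min\{d\ge0:\ y\in d\,(K(\lambda v)-\theta)\},\qquad D(\sigma)=r(\sigma)+\|y(\sigma)\|.$$

Let $A\subset\Pi$ be the cone over the clean facets of $K(\lambda v)-\theta$. Let $A'$ be the union of the open cones over the relative interiors of the other facets. Almost every point of $\Pi$ lies in $A\cup A'$.

**Statement 4.** There is $d_0>0$ such that the following holds for all $\lambda$ near $(1,\dots,1)$.

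(a) Every division $\langle x,\sigma\rangle$ has $\min G_i\le(Z-D(\sigma))/\Theta$. If $\|y(\sigma)\|\le d_0$, equality holds for some $x$. If also $y(\sigma)\in A$, every such $x$ gives an equitable division.

(b) Let $\sigma$ be the unique minimizer of $D$, with $D(\sigma)\le d_0$. An equitable and efficient division exists if $y(\sigma)\in A$, and does not exist if $y(\sigma)\in A'$.

**Proof.** For a number $g$ put $d=Z-r(\sigma)-\Theta g$. The definitions give

$$y(\sigma)+d\theta=\sum_{\nu,\ i\ne o}x_{i\nu}(\lambda_ov_{o\nu}-\lambda_iv_{i\nu})\,q_{i\nu}+\sum_i\lambda_iT_i(G_i-g)\,e_i, \tag{4}$$

where $o=o(\nu)$ and the $q_{i\nu}$ are those of $\lambda v$. The coefficients on the right sum to $d$. For $g=\min G_i$ they are nonnegative, so $d\ge\|y(\sigma)\|$. This is the inequality in (a).

Conversely, let $d=\|y(\sigma)\|\le d_0$, where $d_0=\frac12\min_{\nu,\,i\ne o}(v_{o\nu}-v_{i\nu})$. Every representation of $y(\sigma)+d\theta$ as a nonnegative combination of generators defines admissible shares through (4). All the resulting gains are at least $g=(Z-D(\sigma))/\Theta$, and $G_i>g$ exactly when $e_i$ has a positive coefficient. If $y(\sigma)\in A$, only generators lying on a clean facet can occur, so all gains equal $g$.

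In (b), a division giving everybody at least $g$ must use $\sigma$. If $y(\sigma)\in A$, all such divisions have gains $(g,\dots,g)$, and so they are efficient. If $y(\sigma)\in A'$, some representation gives a positive coefficient to some $e_i$. The corresponding division dominates every equitable one, because no common gain exceeds $g$. ∎

Thus we must show that the imbalance of the best distribution lies in $A$ with probability tending to $p(v)$.

## 4. Weights and the core

Write $\ell=\ln M$. For a function $g$, let $\operatorname{osc}_\delta g(x)$ be its oscillation on the $\delta$-neighbourhood of $x$. On the line,

$$\int\operatorname{osc}_\delta g\le2\delta\operatorname{Var}g, \tag{5}$$

where $\operatorname{Var}g$ is the total variation.

### 4.1. Choice of weights

For arbitrary $\lambda\ge0$, let $Z(\lambda)$ be the sum over all items of the largest weighted value. This function is convex. Let $\lambda^*$ be its lexicographically first minimizer on the simplex $\sum\lambda_iT_i=1$.

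Treat all items as divisible. By the minimax theorem there is a division $x^*$ such that $(x^*,\lambda^*)$ is a saddle point of $\sum\lambda_iV_i$. It gives items only to participants with the largest weighted value, and everybody with $\lambda_i^*>0$ has the minimal gain. That gain is at least $1/n$, so everybody receives something. Hence all $\lambda_i^*>0$, and $x^*$ is equitable.

Rescale so that $\lambda_n^*=1$. Obtain $\hat\lambda$ by rounding the coordinates down to multiples of $1/M$. Let $\Gamma_b$ be the set of such rounded vectors with $\lambda_n=1$ and all $|\lambda_i-1|\le b/\sqrt M$. For fixed $b$ it has $O(M^{(n-1)/2})$ elements.

**Statement 5.** $\limsup_M\mathbf P(\hat\lambda\notin\Gamma_b)\to0$ as $b\to\infty$.

**Proof.** Suppose $\lambda^*_i$ is the largest weight, $\lambda_k^*$ is the smallest, and their ratio is at least $1+\delta$, where $\delta=b/(2\sqrt M)$. In $x^*$, participant $i$ receives every item $j$ for which $X_{ij}$ exceeds both $X_{kj}/(1+\delta)$ and the other $n-2$ values. Participant $k$ receives only items for which his value is the largest.

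For fixed $i,k$, these two sets of items give a lower bound for $V_i$ and an upper bound for $V_k$. Up to $O(1)$, the expectations of the bounds differ by

$$M\int xf(x)\Phi(x)^{n-2}\big(\Phi((1+\delta)x)-\Phi(x)\big)\,dx\ge cM\delta .$$

The inequality holds for small $\delta$ by Fatou's lemma. Both bounds have variance $O(M)$. But equitability gives $|V_i-V_k|\le|T_i-T_k|$, and $\mathbf E(T_i-T_k)^2=O(M)$. By Chebyshev's inequality the probability is $O(b^{-2})$. ∎

In particular, whp $\hat\lambda$ and the corresponding $\theta$ are within $M^{-1/3}$ of $(1,\dots,1)$ and $\theta^0$.

### 4.2. Passing to fixed weights

The *core* $\mathcal C(\lambda)$ is the list of the indivisible items with gap at most $\ell^3/M$, together with all their values. The next statement lets us treat the weights as fixed and $y_0$ as independent of the core.

It uses a theorem of Rogozin and Ball (see [15, Theorem 1.2]): a sum of $k$ independent variables with densities at most $C$ has density at most $C\sqrt{2/k}$.

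**Statement 6.** Let $\mathcal P(\lambda,\mathcal C,y)$ be a measurable property, which may depend on $M$. Suppose that for every $b$

$$\max_{\lambda\in\Gamma_b}\int_{|y|\le b}\mathbf P\big(\mathcal P(\lambda,\mathcal C(\lambda),y)\text{ fails}\big)\,dy\to0 .$$

Then $\mathcal P(\hat\lambda,\mathcal C(\hat\lambda),y_0(\hat\lambda))$ holds whp.

**Proof.** 1. Fix $\lambda\in\Gamma_b$. Condition on the core, on all the owners, and on all values except the owners' values of the non-core items. The remaining values are independent, and each has density $f$ conditioned to exceed a known threshold. Write $z=z(\sigma_0)$. The numbers $w_i=\lambda_iT_i-z_i$ and $w=\sum w_i$ are known.

Outside an event of probability $e^{-cM}$, the following hold:

- $w\ge cM$;
- every participant owns at least $cM$ non-core items with threshold below the median of $f$;
- $Z\le CM$.

The first two conditions are determined by the conditioning. Under the second, the $z_i$ are independent with densities at most $C/\sqrt M$.

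Solving the definition of $y=y_0$ for $z$ gives

$$z_i=y_i+Z\,(y_i+w_i)/w .$$

The Jacobian of $(y,Z)\mapsto z$ is a constant times $(1+Z/w)^{n-1}$, which is bounded for $Z\le CM$. The slopes $(y_i+w_i)/w$ sum to 1, so one of them is at least $1/n$. Integrate the density of that coordinate over $Z$, and bound the other $n-1$ densities. This shows that, off the exceptional event, $y_0$ has conditional density at most $CM^{-(n-1)/2}$. Summing over $\Gamma_b$, we obtain for any property

$$\mathbf P(\hat\lambda\in\Gamma_b,\ \mathcal P\text{ fails at }\hat\lambda)\le C\max_{\lambda\in\Gamma_b}\int_\Pi\mathbf P\big(\mathcal P(\lambda,\mathcal C(\lambda),y)\text{ fails}\big)\,dy+o(1). \tag{6}$$

2. We show that $y_0(\hat\lambda)$ is bounded in probability. Put $\bar X_j=\max_iX_{ij}$. Whp all $\bar X_j\le\ell^2$, and $x^*$ gives the divisible items to their leaders. It differs from $\sigma_0$ only on items with $r_j\le2\bar X_j/M$, and these lie in the core. Since $x^*$ is equitable, its vector $(\hat\lambda_iV_i)$ is proportional to $\theta$. Hence $|y_0|\le CW$, where $W$ is the sum of $\bar X_j$ over the core items with $r_j\le2\bar X_j/M$.

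Fix $\lambda$. If the rival's value is $x$, the last inequality forces $\bar X_j\le2x$ and confines the owner's value to an interval of length $O(x/M)$. So $W$ is a sum of $M$ independent terms whose moments of each fixed order are $O(1/M)$. Thus $\mathbf EW^n=O(1)$. By (6), the event $\{\hat\lambda\in\Gamma_b,\ b'<|y_0|\le CW\}$ has probability at most

$$C\int_{|y|>b'}|y|^{-n}dy+o(1)=O(1/b')+o(1).$$

3. Apply (6) to the property "$\mathcal P$ holds or $|y|>b'$". Then let $M$, $b'$ and $b$ tend to infinity, in this order. ∎

### 4.3. Structure of the core

A core item has *type* $\alpha=\{i,k\}$, $i<k$, if its owner and rival are $i$ and $k$ in some order. There are $N=n(n-1)/2$ types. Its *cost* is $R_j=Mr_j$. Its *size* $s_j$ is the half-sum of its two largest weighted values, taken with a plus sign if the owner is $i$ and a minus sign otherwise.

Passing the item to its rival changes $z$ by $s_j(e_k-e_i)-r_j(e_i+e_k)/2$. For a set $I$ of core items, let $\sigma_I$ be obtained from $\sigma_0$ by passing these items to their rivals, and let $R(I)$ be their total cost. Then $r(\sigma_I)=R(I)/M$ and

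$$y(\sigma_I)=y_0+h(I)+r(\sigma_I)(\theta-\theta^0),\qquad h(I)=\sum_{j\in I}\Big[s_j(e_k-e_i)+r_j\Big(\theta^0-\frac{e_i+e_k}2\Big)\Big], \tag{7}$$

where $\{i,k\}$ is the type of $j$. Put

$$\beta=2\int f^2\Phi^{n-2},\qquad\psi(s)=f(|s|)^2\,\Phi(|s|)^{n-2}/\beta .$$

The density $\psi$ is symmetric and has bounded variation and finite variance.

**Statement 7.** The following holds uniformly in $\lambda\in\Gamma_b$.

(a) The types, costs and sizes of the core items are within $o(1)$ in total variation of the following *Poisson model*. The costs of the $N$ types form independent Poisson processes of rate $\beta$ on $[0,\ell^3]$. The sizes have density $\psi$ and are independent of the costs and of each other.

(b) Whp every core item is *regular*, which means that:

- (R1) $\bar X_j\le\ell^{1/4}$;
- (R2) all weighted values other than the owner's and the rival's are at least $M^{-1/2}$ below the rival's;
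- (R3) if $x$ is the owner's or the rival's value and $|x'-x|\le M^{-3/4}$, then $f(x')\ge(1-M^{-1/4})f(x)$.

**Proof.** (a) For one item, the density of having type $\{i,k\}$, cost $R$ and size $s>0$ is

$$\frac1{M\lambda_i\lambda_k}\,f\Big(\frac{s+R/(2M)}{\lambda_i}\Big)f\Big(\frac{s-R/(2M)}{\lambda_k}\Big)\prod_{i'\ne i,k}\Phi\Big(\frac{s-R/(2M)}{\lambda_{i'}}\Big).$$

The case $s<0$ is symmetric. Use (5) for $|s|\le\ell^2$ and the exponential moment for $|s|>\ell^2$. It follows that $M$ times this density differs from $\beta\psi(s)$ by $O(\ell^5/\sqrt M)$ in $L^1(dR\,ds)$. Each item is in the core with probability $O(\ell^3/M)$. So replacing the binomial number of core items by a Poisson number costs $O(\ell^6/M)$ in total variation.

(b) Given the other values, a specified weighted value lies within $\delta$ of another with probability $O(\delta)$. By (5), the set of $x$ violating (R3) has $f$-measure at most $M^{1/4}\cdot2M^{-3/4}\operatorname{Var}f$. Hence the expected number of irregular core items is $O\big(\ell^3(e^{-c\ell^{1/4}}+M^{-1/2})\big)$. ∎

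From now on $\lambda=\hat\lambda$. By Statements 6 and 7, whp all core items are regular.

## 5. Nearly best distributions

Put

$$a=\frac{\pi^2\beta}{12},\qquad u_0=\frac{an}{\ell},\qquad t=\frac a{u_0^2},\qquad\varepsilon=\ell^{-0.1},\qquad D_0=\frac{(1+\varepsilon)Nt}{M}.$$

Then $a/u_0=u_0t=\ell/n$, and $t$ has order $\ell^2$.

Let $\Xi_\alpha(u)=\prod(1+e^{-uR_j})$, the product being over the items of type $\alpha$. It equals the sum of $e^{-uR(I)}$ over all sets $I$ of such items. In the Poisson model, for $u$ of order $1/\ell$, its logarithm has variance $O(\ell)$ and mean

$$\beta\int_0^{\ell^3}\ln(1+e^{-uR})\,dR=a/u+o(1).$$

So for each such $u$, whp

$$\ln\Xi_\alpha(u)=a/u+O(\ell^{0.6}). \tag{8}$$

The *difference graph* of two sets $I,I'$ has the participants as vertices. Its edges are the types in which the sets differ. Its *rank* $k$ is the number of edges of a spanning forest. Two simple facts will be used.

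**(G1)** A disconnected graph of rank $k$ has at most $k(n-1)/2$ edges, because its components have at most $n-1$ vertices.

**(G2)** The vectors $e_{i'}-e_i$ corresponding to the $k$ edges $\{i,i'\}$ of a forest are linearly independent. So a combination of them with independent coefficients of bounded density falls in a given cube of side $\delta$ with probability $O(\delta^k)$.

### 5.1. Constructing a nearly balanced distribution

**Statement 8.** Let $y^*\in\Pi$ be nonrandom, possibly depending on $M$, with $|y^*|\le1$. Whp there is a set $I$ with

$$R(I)\le(1+0.7\varepsilon)Nt,\qquad|y_0+h(I)-y^*|\le1/M .$$

**Proof.** By Statements 6 and 7 we may work in the Poisson model with $y_0$ nonrandom and bounded. We may also take $y^*=0$.

1. *Targets.* Call the items of cost at most $\ell^{0.8}$ *reserve* items. Whp there are $(\beta+o(1))\ell^{0.8}$ of each type, of total cost $O(\ell^{1.6})$. Put $\kappa=\ell^{-0.05}$.

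For each $i<n$, split the reserve items of type $\{i,n\}$ into pairs. The sum of two sizes has a continuous density which is positive at 0. So whp at least $c\kappa\ell^{0.8}$ pairs have sum in $(\kappa/4,\kappa/2)$, and at least as many have sum in $(-\kappa/2,-\kappa/4)$. Their partial sums come within $\kappa/4$ of every point of $[-c\ell^{0.7},c\ell^{0.7}]$.

Tile $\Pi$ by cubes of side $\kappa$. Call those meeting $\{|y|\le\ell^{0.6}\}$ *cells*. For each cell there is a reserve set $I_0$ such that $-y_0-h(I_0)$ lies within $\kappa/3$ of its centre. Surround each of these points by a cube of side $1/M$, and let $\mathcal U$ be the union of these $\ell^{O(1)}$ small cubes. It occupies the fraction $\omega=(M\kappa)^{-(n-1)}$ of every cell.

It now suffices to find a set $I$ of non-reserve items with $h(I)\in\mathcal U$ and $R(I)\le(1+0.6\varepsilon)Nt$.

2. *Cheap sets.* Fix a type $\alpha$ and put $u=u_0/(1+\varepsilon/4)$. Choose a set $I$ of this type with probability $e^{-uR(I)}/\Xi_\alpha(u)$. Unconditionally, the chosen costs form a Poisson process of intensity $\beta/(1+e^{uR})$. So $R(I)$ has mean $a/u^2+o(1)$ and variance $O(\ell^3)$, while $|I|$ has mean and variance $O(\ell)$.

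Hence whp the costs are such that, with conditional probability at least $1/2$,

$$|R(I)-a/u^2|\le\ell^{1.6}\quad\text{and}\quad|I|\le C\ell .$$

By (8), each such set has conditional probability $\exp(-2a/u+O(\ell^{0.6}))$. There are therefore at least $M^{2/n}\exp(c\ell^{0.9})$ of them.

Delete the reserve items from these sets and keep only the most frequent cardinality. This divides their number by at most $\exp(O(\ell^{0.8}))$. We can thus select, using the costs alone, $\lceil M^{2/n}\rceil$ sets of equal cardinality $O(\ell)$, each of cost at most $(1+0.6\varepsilon)t$.

Let $\mathcal F$ consist of the unions of one selected set of each type. Then $|\mathcal F|\sim M^{n-1}$.

3. *Second moment.* Condition on the costs and on the reserve sizes. Let $\mathcal N$ be the number of $I\in\mathcal F$ with $h(I)\in\mathcal U$.

Take a spanning tree of types, and choose one item of $I$ of each type in the tree. Given all other sizes, the density of $h(I)$ in the basis of the tree is a product of translates of $\psi$. By (5), the integral of its $\kappa$-oscillation is $O(\kappa)$. So, conditionally,

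$$\mathbf P(h(I)\in\mathcal U)=\omega\,\big[\mathbf P(h(I)\text{ lies in a cell})+O(\kappa)\big]. \tag{9}$$

Since $\mathbf E|h(I)|^2=O(\ell)$, averaging gives $\mathbf E\mathcal N\sim|\mathcal F|\omega\sim\kappa^{-(n-1)}\to\infty$.

Suppose $I,I'$ have a connected difference graph. For each type of a spanning tree choose an item in $I\setminus I'$ and an item in $I'\setminus I$. This is possible because the cardinalities agree. Given the other sizes, $h(I)$ and $h(I')$ are independent. By (9), both lie in $\mathcal U$ with probability at most $(1+O(\kappa))\omega^2$.

Suppose the graph is disconnected, of rank $k\ge1$. By (G1), each $I$ has $O(M^{k(n-1)/n})$ such partners $I'$. Apply (G2) to items of $I'\setminus I$. Given $h(I)$, the probability that $h(I')\in\mathcal U$ is at most $\ell^{O(1)}M^{-k}$. So these pairs contribute $o(\mathbf E\mathcal N)$.

Thus $\mathbf E\mathcal N^2\sim(\mathbf E\mathcal N)^2$, and $\mathcal N>0$ whp. ∎

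### 5.2. Near orthogonality

Call $I$ a *candidate* if

$$R(I)\le(1+\varepsilon)Nt\quad\text{and}\quad|y_0+h(I)|\le\ell^4/M .$$

Put $m=\lfloor\ell^{0.95}\rfloor$. For each $i<n$, take the $2m$ cheapest core items among those with owner $i$, rival $n$ and cost above $\sqrt\ell$. Call them *control items*, and arrange them by cost in $m$ ordered pairs.

Define $\chi_i(I)\in\{-1,0,1\}^m$ as follows: its coordinate at the pair $(j,j')$ is $1_{j\in I}-1_{j'\in I}$.

**Statement 9.** Whp the control items exist, and for all candidates $I,I'$ and all $i<n$

$$\Big|\langle\chi_i(I),\chi_i(I')\rangle-\frac m2\,1_{I=I'}\Big|\le\ell^{-0.02}m . \tag{10}$$

**Proof.** We may work in the Poisson model, with $y_0$ independent of it and uniform on $\{|y|\le b\}$. Whp the control items exist and have costs $O(m)$. Condition on the costs and on the signs of the sizes. Write $\lesssim$ for an inequality up to a factor $\exp(O(\ell^{0.9}))$.

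A given set is a candidate with probability $\lesssim M^{-(n-1)}$. By (G2), two sets whose difference graph has rank $k$ are both candidates with probability $\lesssim M^{-(n-1)-k}$. By (8), the number of sets satisfying the cost restriction is at most

$$e^{u_0(1+\varepsilon)Nt}\prod_\alpha\Xi_\alpha(u_0)\lesssim M^{n-1}. \tag{11}$$

1. Consider the sets whose part $I_\alpha$ of type $\alpha$ costs more than $(1+1/n)t$. Put $u_1=u_0/(1+1/(2n))$. Insert the factor $\exp\big((u_0-u_1)(R(I_\alpha)-(1+1/n)t)\big)$ in the sum that gives (11). Up to the permitted error, this multiplies the bound by

$$\exp\Big(\frac a{u_1}-\frac a{u_0}-(u_0-u_1)\Big(1+\frac1n\Big)t\Big)=M^{-1/(2n^2(2n+1))}.$$

So whp no such set is a candidate. For the remaining sets, the number of possible parts of one type is at most $e^{u_0(1+1/n)t}\,\Xi_\alpha(u_0)\lesssim M^{(2n+1)/n^2}$.

2. Consider pairs of the remaining sets with a disconnected difference graph of rank $k\ge1$. By (G1), the expected number of such pairs of candidates is

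$$\lesssim M^{k(n-1)(2n+1)/(2n^2)-k}\le M^{-1/(2n)} .$$

So whp any two distinct candidates have a connected difference graph.

3. Let $J$ be the set of control items. Prescribe $I\cap J$, and omit the factors of $J$ from (11). Since $1+e^{-u_0R_j}\ge2e^{-u_0R_j}$ and $u_0R(J)=O(\ell^{0.9})$, the number of sets with this intersection is $\lesssim2^{-|J|}M^{n-1}$.

For uniformly random subsets of $J$, the inner products in (10) are sums of $m$ independent bounded terms. The terms have mean $1/2$ for one subset and mean 0 for two independent subsets. By Hoeffding's inequality, (10) fails for a fraction at most $\exp(-c\ell^{0.91})$ of the subsets, and likewise of the pairs.

Multiply the resulting counts by the probabilities $M^{-(n-1)}$ for single sets and $M^{-2(n-1)}$ for connected pairs. The expected number of violations is at most $\exp(O(\ell^{0.9})-c\ell^{0.91})\to0$. ∎

## 6. Proof of the main statement

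The idea is to perturb the values so slightly that their distribution hardly changes. By Statement 9, the perturbation nevertheless gives the candidates almost independent new imbalances.

### 6.1. Perturbation

Put $\eta=\ell^3/M$. Let $\xi=(\xi_1,\dots,\xi_{n-1})$ consist of independent standard normal vectors in $\mathbb R^m$, independent of $X$. For the $k$-th control pair $(j,j')$ of participant $i$, add $\eta\xi_{ik}$ to the weighted values of $j$ for both $i$ and $n$. Subtract the same amount from their weighted values of $j'$. Denote the new array of unweighted values by $X'$.

**Statement 10.** Whp $X$ and $X'$ have the same totals, weights, owners, rivals, gaps, control pairs and $y_0$. The distribution of $(X',-\xi)$ is within $o(1)$ in total variation of that of $(X,\xi)$.

**Proof.** Whp the core is regular and all $|\xi_{ik}|\le\ell^{0.01}$. The totals $T_i$ do not change. At the old weights, (R2) preserves the owners and rivals, and hence the gaps and $z(\sigma_0)$.

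A control item has gap above $\sqrt\ell/M$, while $\lambda^*$ is within $1/M$ of $\hat\lambda$. By (R1), the item has the same strict owner for all weights near $\lambda^*$, both before and after the perturbation. So the function $Z(\cdot)$ is unchanged near $\lambda^*$. By convexity $\lambda^*$ is still a minimizer. It is still the first one, because a segment to an earlier minimizer would contain earlier minimizers arbitrarily close to $\lambda^*$. This proves the first assertion.

Put $\Psi(X,\xi)=(X',-\xi)$ if $X'$ is positive and has the same $\hat\lambda$ and the same list of control pairs as $X$. Otherwise put $\Psi(X,\xi)=(X,\xi)$. This map is an involution. It preserves Lebesgue measure, since on each of countably many pieces it is the identity or a shear followed by a reflection.

Let $\varphi$ be the density of $(X,\xi)$. The distance between the distributions of $\Psi(X,\xi)$ and $(X,\xi)$ is $\mathbf E\,(1-\varphi\circ\Psi/\varphi)_+$. By (R3), whp $X'$ is positive and

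$$\varphi\circ\Psi/\varphi\ge(1-M^{-1/4})^{4nm}\to1.$$

Since $\Psi(X,\xi)=(X',-\xi)$ whp, the statement follows. ∎

### 6.2. Best of almost independent vectors

**Statement 11.** Let the following objects depend on $M$, with $d$ and $B$ fixed.

- Convex bodies $K\subset\mathbb R^d$, with gauges $\|\cdot\|$, converge to a body containing 0 in its interior.
- Measurable cones $A$ satisfy $\operatorname{vol}(A\cap K)/\operatorname{vol}K\to p$.
- Finitely many jointly normal vectors $Y_I\in\mathbb R^d$ have $|\mathbf EY_I|\le B$. All covariances of their coordinates differ by $o(1)$, uniformly, from those of independent standard vectors.
- Numbers $r_I\ge0$ are arbitrary, and $\delta\to0$.

Let $E$ be the event $\min_I(r_I+\|Y_I\|)\le\delta$, and let $I^*$ be the minimizer. Then

$$\mathbf P(E,\ Y_{I^*}\in A)-p\,\mathbf P(E)\to0 .$$

**Proof.** Let $\pi_I$ be the standard normal density at $\mathbf EY_I$. For fixed $k$, the joint density of $k$ distinct vectors on $(\delta K)^k$ is $(1+o(1))\pi_{I_1}\cdots\pi_{I_k}$, uniformly. Put

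$$\Lambda(x)=\operatorname{vol}K\sum_I\pi_I\,(x-r_I)_+^d .$$

This function is continuous, and strictly increasing for $x\ge\min r_I$. For each $I$ with $r_I+\|Y_I\|\le\delta$, place a point at $\Lambda(r_I+\|Y_I\|)$, and mark it if $Y_I\in A$. The first point belongs to $I^*$.

Replace the distribution of each $Y_I$ by the measure $\pi_I\,dy$. The intensities of the points then sum exactly to Lebesgue measure on $[0,\Lambda(\delta)]$. Since $A$ is a cone, the marked points make up the constant fraction $\operatorname{vol}(A\cap K)/\operatorname{vol}K$ of this intensity. Each $I$ contributes $O(\delta^d)=o(1)$, so terms with repeated indices are negligible in products of intensities over bounded intervals.

Pass to a subsequence on which $\Lambda(\delta)\to\Lambda_\infty\in[0,\infty]$. By the estimate of the joint densities, all factorial moments on bounded intervals tend to those of a Poisson process of rate 1 on $[0,\Lambda_\infty)$, marked independently with probability $p$. Hence the process converges to this one. The probabilities $\mathbf P(E,\,Y_{I^*}\in A)$ and $\mathbf P(E)$ tend to $p(1-e^{-\Lambda_\infty})$ and $1-e^{-\Lambda_\infty}$. Every subsequence has such a further subsequence, which proves the statement. ∎

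### 6.3. Proof of Statement 2

1. *Envy-freeness.* Whp every division with $r(\sigma)\le D_0$ is envy-free. Indeed, the weights are within $M^{-1/3}$ of 1 and all values are at most $\ell^2$. So each indivisible item goes to a participant whose unweighted value is within $M^{-1/4}$ of the largest. The items having two values that close have total value $o(M)$.

By the law of large numbers, as in [6], participant $i$ values the portion of $k$ at

$$M\,\mathbf E\big[X_{i1};\ X_{k1}=\bar X_1\big]+o(M).$$

The expectation is strictly larger for $k=i$ than for $k\ne i$.

2. *Part (a).* By Statement 1(a), some direction $y^\circ$ leads from $\theta^0$ to the relative interior of a clean facet of $K(v)$. Apply Statement 8 with $y^*=(\ell/M)y^\circ$. By (7), the resulting set $I$ satisfies

$$y(\sigma_I)=(\ell/M)(y^\circ+o(1)),\qquad D(\sigma_I)\le D_0 .$$

By Statement 1(c), $y(\sigma_I)\in A$. Statement 4(a) gives an equitable division with common gain at least $(Z-D_0)/\Theta$, and it is envy-free by step 1. Even with all items divisible, $\Theta\min G_i\le\sum\lambda_iV_i\le Z$. Since $\Theta\ge cM$ whp, part (a) follows.

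3. *Part (b).* An equitable and efficient division has common gain at least that found in step 2. By Statement 4(a) it has $D(\sigma)\le D_0$, so step 1 applies.

4. *Part (c).* By Statement 10 it suffices to consider the problem $X'$. Denote its quantities by primes. Put $\tau=\eta\sqrt{m/2}$ and define $Y_I\in\mathbb R^{n-1}$ by

$$(Y_I)_i=\big(y_i(\sigma_I)-\eta\langle\chi_i(I),\xi_i\rangle\big)/\tau,\qquad i<n .$$

Whp $y'(\sigma_I)=\tau Y_I$ and $r'(\sigma_I)=r(\sigma_I)$ for all $I$, and the gauge and the cones are unchanged. Given $X$, the $Y_I$ are jointly normal. By Statement 9, their covariances over the candidates are within $2\ell^{-0.02}$ of those of independent standard vectors.

By step 2 applied to $X'$, whp $\min D'\le D_0$. A distribution with $D'\le D_0$ can move only core items, and by (R2) only to their rivals. So it is some $\sigma_I$, with $R(I)\le(1+\varepsilon)Nt$ and

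$$|y(\sigma_I)|\le CD_0+\eta m\ell^{0.01}=o(\ell^4/M).$$

Hence $I$ is a candidate for $X$. Any two candidates have a joint density. So whp $D'$ has a unique minimizer $\sigma_{I^*}$, and $Y_{I^*}\in A\cup A'$.

Next we restrict to candidates with bounded means. Whp the vectors $\chi_i(I^*)$ are determined by $X'$ alone, and their squared lengths are at most $m$. By Statement 10, $\xi$ is independent of $X'$ up to $o(1)$ in total variation. Also $|Y_{I^*}|\le CD_0/\tau\to0$. By Chebyshev's inequality,

$$|y(\sigma_{I^*})|\le B\tau$$

with probability at least $1-O(B^{-2})-o(1)$.

Apply Statement 11, conditionally on $X$, to the candidates with $|y(\sigma_I)|\le B\tau$. Take $r_I=r(\sigma_I)/\tau$, $\delta=D_0/\tau$ and the body $K(\hat\lambda v)-\theta$. By Statement 1(c) the volume ratio tends to $p(v)$. Statement 11 holds along every admissible sequence, so it holds uniformly over the arrays $X$ satisfying our high-probability conditions.

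With probability $1-O(B^{-2})-o(1)$, the event $E$ occurs and the restricted minimizer is $I^*$. Therefore

$$\mathbf P(Y_{I^*}\in A)=p(v)+O(B^{-2})+o(1).$$

Let $B\to\infty$. By Statement 4(b), an equitable and efficient division exists with probability tending to $p(v)$. By part (b), the same is true of a fair division. ∎

## 7. Examples

**Example 1 (continuation).** For two participants and one divisible item, (2) becomes $p=(1+\rho)/2$, where $\rho$ is the ratio of the smaller value to the larger. So the limit always exceeds $1/2$. For the land in Table 1 we have $\rho=2/3$. If it is accompanied by many random indivisible items, a fair division exists with probability tending to $5/6$.

**Example 2.** Table 2 gives the first values of the second limit in Statement 3.

Table 2

| $L$ | Limiting share of $F(S)$ in $U(S)$ |
|---|---|
| 1 | $\ln2\approx0.693$ |
| 2 | $2\ln2-1/2\approx0.886$ |
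| 3 | $3\ln2-9/8\approx0.954$ |

Only the first inclusion in (1) remains strict on a positive share of problems. The share on which the AW procedure can be carried out tends to 0. So in almost all problems that have a fair division, this procedure does not supply one.

**Example 3.** Take three participants and one divisible item with values $(2,1,1)$. By (2), $p=5/12$.

Add a divisible item with values $(1,2,1)$. In the coordinates $(y_1,y_2)$ the polytope is the pentagon with vertices $(0,0)$, $(2,-1)$, $(2,0)$, $(0,2)$, $(-1,2)$, of area 4. Only the two sides through $e_3=(0,0)$ are not clean. Each forms a triangle of area $1/2$ with the point $(1/3,1/3)$. Hence $p=3/4$.

A third divisible item with values $(1,1,2)$ makes everybody a leader, and then $p=1$.

**Example 4.** Let $L=1$, and let all the values, including those of the divisible item, be independent and uniform on $[0,1]$. The ratios $\rho_i$ in (2) are then independent and uniform. So the probability of a fair division among $n$ participants tends to

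$$\frac{2n-1}{n\,2^{n-1}} .$$

## 8. Conclusion

With continuous values and no divisible items, a fair division has probability zero. Under (A1) and (A2), a single divisible item makes the limiting probability positive, although its share of the total value tends to zero. One divisible item led by each participant makes the limit equal to 1, and envy-freeness then holds as well. Three questions remain open.

- How fast is the convergence in Statement 2? The proof gives no useful rate for moderate $M$.
- What is the share of $F(S)$ when $H$ and $M$ grow together, so that exact ties between integer gains matter?
- What is the limit when the participants' values have different distributions? Section 5 uses the fact that all types of core items have the same rate.
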